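# A Short Proof of the Ortega–Rockoff Estimates for Non-linear Difference Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Let an iterative process in $R^n$ be defined implicitly by a twice continuously differentiable difference equation, non-singular at a fixed point, and let its linearization $H$ there have spectral radius $0<\lambda<1$. Ortega and Rockoff showed that all solutions near the fixed point have error $O(k^K\lambda^k)$ and that this order is attained. Here $K+1$ is the size of the largest Jordan block of $H$ with an eigenvalue of modulus $\lambda$. A short proof of their full theorem is given. It uses a norm in which a single real vector attains the norm of every power of $H$, and one induction which yields the upper and lower estimates together. The rates of convergence of the Jacobi and Gauss-Seidel type processes are then recovered.

## 1. Introduction

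Relaxation processes for a non-linear system

$$f(x)=0,\qquad x\in R^n, \tag{1.1}$$

were studied by Bers [1], Schechter [2] and others, and their asymptotic rates of convergence were determined by Ortega and Rockoff [3]. The purpose of this paper is to simplify the proof of the main result of [3], Theorem 3 of that report.

The iterates of such a process obey an implicit equation

$$g(x^{(k+1)},x^{(k)})=0,\qquad k=0,1,\ldots. \tag{1.2}$$

If $g$ is $C^1$ and $g_x$ is non-singular at a fixed point $x^*$, then near that point the errors $e^{(k)}=x^{(k)}-x^*$ satisfy

$$e^{(k+1)}=\phi(e^{(k)}),\qquad \phi(x)=Hx+r(x), \tag{1.3}$$

with $r(x)=o(\|x\|)$. Let $\lambda=\rho(H)$ be the spectral radius of $H$. Let $K+1$ be the size of the largest Jordan block of $H$ whose eigenvalue has modulus $\lambda$. The theorem asserts local convergence, with root factor at most $\lambda$, when $\lambda<1$. If also $g$ is $C^2$ and $\lambda>0$, it asserts that the slowest solutions decay exactly like $k^K\lambda^k$.

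The first assertion goes back to Ostrowski [4]. Ortega and Rheinboldt [5, 10.1.4] later showed that the worst root factor equals $\lambda$ under differentiability alone, as conjectured in [3], but root factors do not detect the term $k^K$. Vu and Raich [6] give explicit upper estimates for diagonalizable $H$ and quadratic $r$. For finer asymptotic descriptions of solutions of difference equations, see Coffman [7] and, for scalar equations of higher order, Agarwal and Pituk [8].

The closest argument to ours is the original one. In [3], a preliminary decay estimate is inserted into the variation of constants formula, and the resulting convolution is estimated with a quoted bound for $\|H^j\|$. The lower estimate then needs a limit relation for a principal vector, and a separate argument for small $k$.

We replace these steps by two observations. First, in a suitable norm $|\cdot|$ there is a real unit vector $u$ with $|H^ku|=|H^k|$ for *every* $k$. Second, if $0<\lambda<1$ and $r(x)=O(\|x\|^p)$ with $p>1$, then for small $x$ the iterates $\phi^k$ satisfy

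$$|\phi^k(x)-H^kx|\le C\,|H^k|\,|x|^p,\qquad k=0,1,\ldots. \tag{1.4}$$

This is proved by a two-line induction which removes the first step of the iteration instead of the last. Both estimates then follow from the triangle inequality. There is no convolution to estimate and no limiting vector. The initial vector of the slow solution is also real when the dominant eigenvalues are complex, a point not discussed in [3].

The ingredients are classical. Rescaling a Jordan basis is the standard way to obtain a norm with $|H|$ close to $\rho(H)$; see [5], [9]. The condition $\theta^p<\lambda$ used below appears in an equivalent form in [3], and with $p=2$ in the usual proof of Koenigs' linearization theorem [10, §8]. The reduction of (1.2) to (1.3) is that of [3]. Our contribution is the simplification obtained by using the norm as an exact formula and combining it with the induction for (1.4).

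In Section 2 we treat (1.3), and in Section 3 we deduce the main theorem. These sections use only the Jordan form, equivalence of norms, Taylor's theorem and the implicit function theorem. Section 4 contains the application to relaxation processes.

## 2. Estimates for Perturbed Linear Equations

Throughout, $H$ is a real $n\times n$ matrix, $\lambda$ and $K$ are as above, and $\|\cdot\|$ is an arbitrary norm on $R^n$. We use the conventions $0^0=1$ and that terms containing $\binom kj$ with $j>k$ are omitted.

**Lemma 1.** *For every sufficiently small $\delta>0$ there are a norm $|\cdot|$ on $R^n$ and a vector $u\in R^n$ such that*

$$|H^k|=|H^ku|=w_k\equiv\sum_{j=0}^{K}\binom kj\delta^j\lambda^{k-j},\qquad k=0,1,\ldots. \tag{2.1}$$

*In particular, $|u|=1$ and $|H|\le\lambda+\delta$.*

*Proof.* Let $\delta$ be so small that $|\mu|+\delta\le\lambda$ for each eigenvalue $\mu$ with $|\mu|<\lambda$. Take a Jordan basis of $C^n$ whose chains are real for real eigenvalues and occur in conjugate pairs otherwise. Scale each chain $v_0,v_1,\ldots$ so that $Hv_i=\mu v_i+\delta v_{i-1}$, where $v_{-1}=0$. Let $|x|$ be the sum of the moduli of the coordinates of $x$ in this basis. By the binomial theorem,

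$$|H^kv_i|=\sum_{j=0}^{i}\binom kj\delta^j|\mu|^{k-j}.$$

If $|\mu|=\lambda$, then $i\le K$ and this sum is at most $w_k$. If $|\mu|<\lambda$, it is at most $(|\mu|+\delta)^k\le\lambda^k\le w_k$. Hence $|H^kx|\le w_k|x|$ for all $x$.

Equality holds for the last vector $v$ of a chain of length $K+1$ with $|\mu|=\lambda$. Put $u=(v+\bar v)/2$. Either $u=v$, or $v$ and $\bar v$ belong to different chains, so that $H^kv$ and $H^k\bar v$ involve disjoint sets of coordinates. In both cases $|H^ku|=w_k$. ∎

If $\lambda>0$, then $w_k/\lambda^k$ is a polynomial in $k$ of degree $K$ which is positive and non-decreasing on $k=0,1,\ldots$. Thus, for some constants $a,b>0$,

$$\lambda w_k\le w_{k+1}\quad(k\ge0),\qquad a\,k^K\lambda^k\le w_k\le b\,k^K\lambda^k\quad(k\ge1). \tag{2.2}$$

Now let $r$ map an open neighborhood $\Omega$ of the origin into $R^n$, with $r(0)=0$. A solution of (1.3) in $\Omega$ which tends to $0$ will be called a *null solution*. We first recall Ostrowski's result, with its usual proof.

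**Theorem 1.** *Let $\lambda<1$ and $r(x)=o(\|x\|)$ as $x\to0$. Then there is an open neighborhood $B\subset\Omega$ of $0$ with $\phi(B)\subset B$, each point of which starts a null solution. Every null solution satisfies*

$$\limsup_{k\to\infty}\|e^{(k)}\|^{1/k}\le\lambda. \tag{2.3}$$

*Proof.* Take $\delta$ as in Lemma 1 with $\theta\equiv\lambda+2\delta<1$. On a small ball $B=\{x:|x|<\sigma\}\subset\Omega$ we have

$$|r(x)|\le\delta|x|,\qquad\text{and hence}\qquad|\phi(x)|\le\theta|x|. \tag{2.4}$$

This gives the first assertion. Every null solution enters $B$, so by equivalence of norms the left side of (2.3) is at most $\theta$. Now let $\delta\to0$. ∎

**Theorem 2.** *Let $0<\lambda<1$ and $r(x)=O(\|x\|^p)$ as $x\to0$, where $p>1$. Then for each null solution there is a constant $\beta$ with*

$$\|e^{(k)}\|\le\beta k^K\lambda^k,\qquad k=1,2,\ldots. \tag{2.5}$$

*Moreover, each neighborhood of $0$ contains a null solution for which, with some $\beta_0>0$,*

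$$\|e^{(k)}\|\ge\beta_0k^K\lambda^k,\qquad k=0,1,\ldots. \tag{2.6}$$

*Proof.* Since $\lambda^p<\lambda$, we may choose $\delta$ in the preceding proof so that $\theta^p<\lambda$. Shrink $B$ so that also $|r(x)|\le c|x|^p$ on $B$, and define $C>0$ by $C\theta^p+c=C\lambda$. We claim that

$$|\phi^k(x)-H^kx|\le Cw_k|x|^p\qquad\text{for all }x\in B. \tag{2.7}$$

This is trivial for $k=0$. If it holds for $k$, apply it at the point $y=\phi(x)=Hx+r(x)\in B$. By (2.1), (2.4) and (2.2),

$$
\begin{aligned}
|\phi^{k+1}(x)-H^{k+1}x|&\le|\phi^k(y)-H^ky|+|H^kr(x)|\\
&\le(C\theta^p+c)\,w_k|x|^p=C\lambda w_k|x|^p\le Cw_{k+1}|x|^p,
\end{aligned}
$$

and the claim follows.

A null solution has $e^{(m)}\in B$ for some $m$. For $k\ge m$, (2.7) then gives

$$|e^{(k)}|\le(\sigma+C\sigma^p)\,w_{k-m}\le(\sigma+C\sigma^p)\lambda^{-m}w_k,$$

so $|e^{(k)}|/w_k$ is bounded. On the other hand, if $0<t<\sigma$ and $Ct^{p-1}\le\frac12$, then (2.1) and (2.7) give

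$$|\phi^k(tu)|\ge tw_k-Ct^pw_k\ge\tfrac12tw_k,\qquad k=0,1,\ldots.$$

This solution stays in $\{|x|\le t\}$, and $t$ may be arbitrarily small. By (2.2) and equivalence of norms, we obtain (2.5) and (2.6). ∎

## 3. Application to Implicit Difference Equations

We use the terminology of [3], and write $g_x$, $g_y$ for the Jacobian matrices of $g(x,y)$ in its two vector arguments.

**Definition.** A *$g$-sequence on $S$* is a solution of (1.2) all of whose terms lie in $S$. We write $g\in\mathfrak F(S;x^*)$ if every point of $S$ starts exactly one $g$-sequence on $S$, and this sequence converges to $x^*$.

The following is the main theorem of [3].

**Theorem 3.** *Let $S'$ be an open neighborhood of $x^*\in R^n$ and let $g:S'\times S'\to R^n$ be of class $C^1$. Suppose that $g(x^*,x^*)=0$, that $g_x(x^*,x^*)$ is non-singular, and that*

$$H=-[g_x(x^*,x^*)]^{-1}g_y(x^*,x^*) \tag{3.1}$$

*has spectral radius $\lambda<1$. Then $g\in\mathfrak F(S;x^*)$ for some open neighborhood $S$ of $x^*$, and every $g$-sequence on $S$ satisfies*

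$$\limsup_{k\to\infty}\|x^{(k)}-x^*\|^{1/k}\le\lambda. \tag{3.2}$$

*If $g$ is of class $C^2$ and $\lambda>0$, then for every $g$-sequence on $S$ there is a constant $\beta$ with*

$$\|x^{(k)}-x^*\|\le\beta k^K\lambda^k,\qquad k=1,2,\ldots, \tag{3.3}$$

*and for some $g$-sequence on $S$ and some $\beta_0>0$,*

$$\|x^{(k)}-x^*\|\ge\beta_0k^K\lambda^k,\qquad k=1,2,\ldots. \tag{3.4}$$

*Proof.* The implicit function theorem [11, Ch. X, §2] provides open neighborhoods $U,T\subset S'$ of $x^*$ and a $C^1$ map $h:T\to U$ such that, on $U\times T$, $g(x,y)=0$ if and only if $x=h(y)$. Moreover $h(x^*)=x^*$, $h'(x^*)=H$, and $h$ is $C^2$ near $x^*$ if $g$ is $C^2$.

On $\Omega=(U\cap T)-x^*$ put $\phi(e)=h(x^*+e)-x^*$ and $r(e)=\phi(e)-He$. Then $r(e)=o(\|e\|)$. Take $B$ from Theorem 1 and let $S=x^*+B$. Since $S\subset U\cap T$, the $g$-sequences on $S$ are exactly the sequences $x^*+\phi^k(e)$ with $e\in B$. Hence Theorem 1 gives $g\in\mathfrak F(S;x^*)$ and (3.2).

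If $g$ is $C^2$, then $r(e)=O(\|e\|^2)$ by Taylor's theorem. When $\lambda>0$, Theorem 2 with $p=2$ therefore gives (3.3) and (3.4). ∎

## 4. Relaxation Processes and Their Rates of Convergence

With $S$ as in Theorem 3, let $\alpha(g;S)$ be the supremum of the left side of (3.2) over all $g$-sequences on $S$. The *asymptotic rate of convergence* is $R(g)=-\ln\alpha(g;S)$, with $-\ln0=+\infty$.

For $g\in C^2$, Theorem 3 shows at once that $\alpha(g;S)=\lambda$. For $g\in C^1$ this equality follows from [5, 10.1.4]. We include a proof because the norm of Lemma 1 makes it brief. It is the standard invariant cone argument, written with a function of Chetaev type, and is not claimed as new.

**Proposition.** *Under the $C^1$ hypotheses of Theorem 3, $\alpha(g;S)=\lambda$.*

*Proof.* By (3.2), it suffices to show that $\alpha(g;S)\ge\lambda$ when $\lambda>0$. Let $\nu$ be the largest modulus of an eigenvalue of $H$ which is less than $\lambda$, or $0$ if there is none. Take $\delta$ with $\nu+4\delta<\lambda$ and $\lambda+2\delta<1$.

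Split the norm of Lemma 1 as $|x|=P(x)+Q(x)$, where $P$ collects the coordinates belonging to eigenvalues of modulus $\lambda$. The form of $H$ in the scaled basis gives

$$P(Hx)\ge(\lambda-\delta)P(x),\qquad Q(Hx)\le(\nu+\delta)Q(x).$$

On a ball where (2.4) holds, the function $V=P-Q$ therefore satisfies

$$V(\phi(x))\ge V(Hx)-\delta|x|\ge(\lambda-2\delta)P(x)-(\nu+2\delta)Q(x)\ge(\lambda-2\delta)V(x).$$

Since $V(tu)=t$, we have $|\phi^k(tu)|\ge V(\phi^k(tu))\ge t(\lambda-2\delta)^k$ for small $t>0$. For such $t$, $x^*+\phi^k(tu)$ is a $g$-sequence on $S$. Thus $\alpha(g;S)\ge\lambda-2\delta$, and we let $\delta\to0$. ∎

The processes considered in [3] are the Jacobi-Newton process (I), the extrapolated Gauss-Seidel-Newton process (II) and the non-linear Gauss-Seidel process (III). With $z^i=(x_1,\ldots,x_{i-1},y_i,\ldots,y_n)$ for $i=1,\ldots,n+1$, their equations (1.2) have the components

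$$
\begin{aligned}
g_{I,i}(x,y)&=\partial_if_i(y)\,(x_i-y_i)+f_i(y),\\
g_{II,i}(x,y)&=\partial_if_i(z^i)\,(x_i-y_i)+\omega f_i(z^i),\\
g_{III,i}(x,y)&=f_i(z^{i+1}),\qquad i=1,\ldots,n.
\end{aligned}
$$

Write $f'(x^*)=D-E-F$, with $D$ diagonal, $E$ strictly lower triangular and $F$ strictly upper triangular.

**Theorem 4.** *Let $f$ be $C^2$ near a solution $x^*$ of (1.1), let $D$ be non-singular, and put*

$$H_I=D^{-1}(E+F),\qquad H_{II}=(D-\omega E)^{-1}[(1-\omega)D+\omega F],\qquad H_{III}=(D-E)^{-1}F.$$

*If $J$ is one of $I$, $II$, $III$ and $\rho(H_J)<1$, then $g_J\in\mathfrak F(S;x^*)$ for some neighborhood $S$ of $x^*$, and*

$$R(g_J)=-\ln\rho(H_J).$$

*If in addition $f$ is $C^3$ and $\rho(H_J)>0$, the conclusions (3.3) and (3.4) hold with $H=H_J$.*

*Proof.* Each $g_J$ vanishes at $(x^*,x^*)$, is $C^1$ near that point, and is $C^2$ there if $f$ is $C^3$. At $(x^*,x^*)$ the terms containing second derivatives of $f$ vanish, since they carry the factor $x_i-y_i$. Hence the pair $(g_x,-g_y)$ at that point equals, respectively,

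$$(D,\;E+F),\qquad(D-\omega E,\;(1-\omega)D+\omega F),\qquad(D-E,\;F).$$

In each case $g_x$ is triangular with diagonal $D$, so it is non-singular, and (3.1) gives $H_J$. Theorem 3 and the Proposition now apply. ∎

## References

[1] L. Bers, On mildly non-linear partial difference equations of elliptic type, J. Res. Nat. Bur. Standards, 51 (1953), pp. 229–236.

[2] S. Schechter, Iteration methods for non-linear problems, Trans. Amer. Math. Soc., 104 (1962), pp. 179–189.

[3] J. M. Ortega and M. L. Rockoff, Non-linear difference equations and Gauss-Seidel type iterative methods, Tech. Rept. TR-65-20, Computer Science Center, University of Maryland, 1965. See also SIAM J. Numer. Anal., 3 (1966), pp. 497–513. Our comparisons and theorem numbers refer to the report.

[4] A. Ostrowski, Solution of Equations and Systems of Equations, Academic Press, New York, 1960.

[5] J. M. Ortega and W. C. Rheinboldt, Iterative Solution of Nonlinear Equations in Several Variables, Academic Press, New York, 1970.

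[6] T. Vu and R. Raich, A closed-form bound on the asymptotic linear convergence of iterative methods via fixed point analysis, arXiv:2112.10598.

[7] C. V. Coffman, Asymptotic behavior of solutions of ordinary difference equations, Trans. Amer. Math. Soc., 110 (1964), pp. 22–51.

[8] R. P. Agarwal and M. Pituk, Asymptotic expansions for higher-order scalar difference equations, Adv. Difference Equ., 2007, Article ID 67492.

[9] A. Householder, The Theory of Matrices in Numerical Analysis, Blaisdell, New York, 1964.

[10] J. Milnor, Dynamics in One Complex Variable, 3rd ed., Princeton University Press, Princeton, 2006.

[11] J. Dieudonné, Foundations of Modern Analysis, Academic Press, New York, 1960.
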